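# The Exact Prediction Error of the Denoised IPW-Lasso in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much denoising gains when a conditional average treatment effect (CATE) is estimated by the Lasso from outcomes transformed by inverse probability weighting (IPW). The existing guarantee compares two upper bounds. Existing exact error theory does not apply, because the noise in an IPW outcome can depend on all covariates in an unrestricted way. We prove that, for Gaussian covariates, this dependence is irrelevant. For any dimension, covariance matrix, and convex constraint, the regularization path can be coupled to the path of a homoscedastic Gaussian linear model with the same noise variance. The noise needs only a finite variance that its sample variance estimates consistently, and the CATE need not be sparse or linear. This yields the exact prediction error, up to an additive term of optimal order. It follows that denoising does no harm to first order and is equivalent to an explicit increase in sample size. Boundedness of the covariates cannot replace Gaussianity: in a bounded design, the optimal denoiser can increase the error by a polynomial factor, however the Lasso is tuned.

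**Keywords**: Conditional Average Treatment Effect; Gaussian Equivalence; Heteroscedasticity; Lasso

## 1 Introduction

In many randomized experiments, treatment effects are small compared with the variation in outcomes. Estimating how they differ across individuals then requires both regularization and variance reduction. A common approach builds a pseudo-outcome whose conditional mean is the CATE, removes as much noise from it as possible, and passes it to a regularized regression.

Guan, Fujita, Sueishi, and Yasui (2025) develop this approach for the Lasso. Their denoised IPW (DIPW)-Lasso has a smaller prediction error *bound* than the IPW-Lasso, and it performs much better in their simulations. A comparison of upper bounds leaves two questions open. Does the actual error decrease? If it does, by how much?

The obstacle is the structure of the noise. The IPW noise contains the baseline outcome function multiplied by a random weight. The baseline is left unrestricted, and denoising is useful precisely because the noise depends on the covariates. Exact error formulas for the Lasso, in contrast, assume noise that is independent of the covariates or depends on only a few linear combinations of them.

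The present study removes that restriction. Our main theorem concerns least squares over convex sets with Gaussian covariates and an *arbitrary* response. It shows that the estimator behaves as it would in a correctly specified model with independent Gaussian noise of the same variance. The result is nonasymptotic and uniform along the regularization path, and its constants do not depend on the dimension or the covariance matrix. It determines the error up to a factor close to one, from errors just above $\sqrt{\log n/n}$ to errors of constant order.

The main step is a decoupling lemma. Any response with at most $M$ values becomes a multi-index model with $O(\log M)$ indices after a perturbation of the Gaussian design that is small in operator norm. No smoothness of the response is needed.

Three conclusions about denoising follow. First, at every $\ell_1$ budget in the range covered, a denoiser that lowers the noise variance does not raise the error to first order. Second, when effects are weak, denoising is equivalent to multiplying the sample size by approximately $1/(1-R^2)$, where $R^2$ is the diagnostic proposed by Guan et al. Third, the same error formula holds for their cross-fitted estimator if the denoiser converges at a logarithmic rate.

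A limitation is that the covariates must be Gaussian, apart from a bounded number of bounded components such as an intercept or group indicators. Some such condition is necessary. We construct an experiment that satisfies all assumptions of Guan et al. in which the optimal denoiser raises the squared error from at most $n^{-1}$ to at least a constant times $n^{-3/4}$.

### 1.1 Related Literature

Pseudo-outcome regression and its variance reduction are studied by Tian et al. (2014), Curth and van der Schaar (2021), and Kennedy (2023). These papers analyze low-dimensional estimators, convergence rates, or oracle properties. They do not give the exact error of a high-dimensional Lasso.

For Gaussian designs with independent noise, exact errors were obtained by Bayati and Montanari (2012), Thrampoulidis, Oymak, and Hassibi (2015), and Celentano, Montanari, and Wei (2023). The results closest in form to ours are those of Han (2023), who allows general convex constraints and nearly parametric errors, and Zhou et al. (2021). The variational formula (3) below is not new for independent noise. It is the local Gaussian width formula of Zhou et al. (2021), whose sequence-model antecedent is Chatterjee (2014). Han also proves monotonicity in the noise level for the sequence model.

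For dependent noise, Plan and Vershynin (2016) and Thrampoulidis, Abbasi, and Hassibi (2015) treat single-index responses. Zhou et al. (2022) allow misspecification and heteroscedasticity, but assume that the response depends on a low-dimensional projection of the covariates. We remove this assumption for squared loss. General responses have been handled for ridge regression, which has a closed form (e.g., Patil and Du 2023). In other directions, Lecué and Shang (2026) obtain instance-dependent rates for the Lasso, and Zhang et al. (2026) derive an asymptotic surrogate for non-Gaussian data that retains the data distribution.

Our decoupling lemma combines the drift of Föllmer (1985), in the form used by Lehec (2013), with an entropy decrement argument. The latter is modeled on regularity lemmas for Boolean functions (Jones 2016).

### 1.2 Plan of Paper

Section 2 defines the experiment and the estimators. Section 3 states the coupling, the exact error, the consequences for denoising, and the counterexample. Section 4 concludes. All proofs are in the Appendix.

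## 2 Methodology

### 2.1 Setup and Notation

We observe independent copies $(Y_i,T_i,X_i)_{i=1}^n$ of an outcome, a binary treatment, and covariates in $\mathbb R^p$. Given $X$, treatment is randomized with a known probability $\pi(X)$ bounded away from zero and one. Let $\mu_t(x)=E[Y(t)\mid X=x]$ and $\tau=\mu_1-\mu_0$.

Let $\beta$ minimize $E(\tau(X)-X'b)^2$ over $b$. If the CATE is linear, then $\tau(x)=x'\beta$. Put $\Sigma=E[XX']$ and $\|b\|_\Sigma^2=b'\Sigma b$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and bold letters for sample vectors and matrices. Throughout, $\gamma_n=\sqrt{\log n/n}$.

### 2.2 IPW Transformation and Denoising

For a function $B$, called a denoiser, define

$$
Y^B=(Y-B(X))W,\qquad W=\frac{T-\pi(X)}{\pi(X)(1-\pi(X))}.
$$

Since $E[Y^B\mid X]=\tau(X)$, we have

$$
Y^B=X'\beta+e^B,\qquad E[Xe^B]=0. \tag{1}
$$

Let $\sigma_B^2=E(e^B)^2$. The choice $B=0$ gives the IPW outcome. Guan et al. use $B=\alpha_1+\alpha_2B_0$, where $B_0$ is a working function and $\alpha_1,\alpha_2$ are projection coefficients, so that $\sigma_B\le\sigma_0$. They show that the noise variance is minimized by $B^*=(1-\pi)\mu_1+\pi\mu_0$.

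Until Section 3.4, $B$ is fixed. By conditioning, this covers any denoiser trained on independent data, whether or not it converges.

### 2.3 IPW-Lasso and DIPW-Lasso

Let $(\mathcal C_c)_{c\ge0}$ be an increasing family of nonempty compact convex subsets of $\mathbb R^p$. We study

$$
\hat\beta^B_c\in\arg\min_{b\in\mathcal C_c}|\mathbf Y^B-\mathbf Xb|^2. \tag{2}
$$

The Lasso corresponds to $\mathcal C_c=\{b:\|b\|_1\le c\}$. A solution is *non-interpolating* if its residual vector is nonzero.

Every solution of the penalized Lasso with $\lambda>0$ solves (2) with $c$ equal to its own $\ell_1$ norm. It is non-interpolating unless $\mathbf Y^B=0$. Statements that are uniform in $c$ therefore also apply when $\lambda$ is chosen from the data.

We consider the out-of-sample and in-sample prediction errors

$$
\mathcal E_{\rm out}(b)=\|b-\beta\|_\Sigma,\qquad \mathcal E_{\rm in}(b)=|\mathbf X(b-\beta)|/\sqrt n.
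$$

## 3 Theoretical Results

Sections 3.1 and 3.2 apply to any regression of the form (1), so we drop the superscript $B$ there.

**Assumption 3.1.** $X=AZ$, where $A$ is a $p\times p_0$ matrix of rank $p_0$ and $Z=(U,N)$. The vector $N$ is standard Gaussian. The vector $U$, which may be absent, is independent of $N$ and satisfies $E[UU']=I$ and $|U|^2\le D$.

**Assumption 3.2.** $E[Xe]=0$ and $0<\sigma^2=Ee^2<\infty$.

Assumption 3.1 includes every Gaussian distribution in every dimension. Assumption 3.2 allows the conditional distribution of $e$ to vary with $X$ in any measurable way. We write $\hat\sigma^2=|\mathbf e|^2/n$.

### 3.1 Key Coupling

Problem (2) is unchanged if the outcomes and the design matrix are multiplied by the same orthogonal matrix. The next result finds a rotation after which the noise lies along the first coordinate vector $\iota$ and the design is nearly standard Gaussian.

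**Proposition 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold. For $\delta,\eta\in(0,1)$ there is $C=C(\delta,\eta,D)$ with the following property for $n\ge C$. Using additional independent randomness, one can construct a vector $\mathbf q$, an orthogonal matrix $O$ with $O\mathbf q=|\mathbf q|\iota$, and an $n\times p_0$ standard Gaussian matrix $G$ with first row $g'$, such that with probability at least $1-\eta$:*

*(a) $|\mathbf e-\mathbf q|\le\sigma/\sqrt n$;*

*(b) $\big|\mathbf Z'\mathbf q-|\mathbf q|g\big|\le C\sigma\sqrt{n\log n}$;*

*(c) if $|\mathbf q|\ge\sigma\sqrt n/2$, the last $n-1$ rows of $O\mathbf Z-G$ have operator norm at most $\delta\sqrt n$.*

None of these bounds involves the dimension. For comparison, each of the two vectors in (b) typically has norm of order $\sigma\sqrt{np_0}$.

### 3.2 Exact Prediction Error

Let $K_c=A'(\mathcal C_c-\beta)$, $K_c(t)=\{v\in K_c:|v|\le t\}$, and $t_c=\min_{v\in K_c}|v|$. For $t\ge t_c$ and a standard Gaussian vector $g$, define

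$$
\omega_c(t)=n^{-1/2}\,E\max_{v\in K_c(t)}g'v.
$$

This function is nonnegative, nondecreasing, concave, continuous, and bounded. It does not depend on the noise. Put

$$
r_c=r_c(\sigma,n)=\arg\min_{t\ge t_c}\Big\{\sqrt{\sigma^2+t^2}-\omega_c(t)\Big\}. \tag{3}
$$

The minimizer is unique by strict convexity. Define also $\rho_c=\rho_c(\sigma,n)\ge0$ by

$$
\rho_c^2=\theta_c^2\sigma^2+(1-\theta_c)^2r_c^2,\qquad \theta_c=\min\Big\{1,\frac{\omega_c(r_c)}{\sqrt{\sigma^2+r_c^2}}\Big\}.
$$

An *ideal sample* consists of $n$ independent pairs $(X^\circ,X^{\circ\prime}\beta+e^\circ)$, where $X^\circ\sim\mathcal N(0,\Sigma)$ and $e^\circ\sim\mathcal N(0,\sigma^2)$ are independent. We denote its solutions of (2) by $\hat\beta_c^\circ$.

**Theorem 3.2.** *For $\epsilon\in(0,1)$ and $L\ge1$ there are $\delta>0$ and $C<\infty$, depending only on $(\epsilon,L,D)$, with the following property. Suppose that Assumptions 3.1 and 3.2 hold and $n\ge C$. The data can be coupled with an ideal sample so that, with probability at least*

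$$
1-\epsilon-P(|\hat\sigma/\sigma-1|>\delta),
$$

*the following hold simultaneously for all $c$ with $r_c\le L\sigma$ and all non-interpolating solutions $\hat\beta_c$:*

*(i) $|\mathcal E_{\rm out}(\hat\beta_c)-r_c|\le\epsilon r_c+C\sigma\gamma_n$;*

*(ii) $|\mathcal E_{\rm in}(\hat\beta_c)-\rho_c|\le\epsilon\rho_c+C\sigma\gamma_n$;*

*(iii) $\|\hat\beta_c-\hat\beta_c^\circ\|_\Sigma\le\epsilon r_c+C\sigma\gamma_n$ for every non-interpolating $\hat\beta_c^\circ$.*

The probability involving $\hat\sigma$ tends to zero along any sequence of models in which $e^2/\sigma^2$ is uniformly integrable. Whenever $\sigma\gamma_n\ll r_c\le L\sigma$, parts (i) and (ii) then determine both errors up to a factor $1+o_p(1)$. Part (iii) says that the estimator itself differs from its ideal counterpart by a vanishing fraction of its error.

*Remark 3.1.* For unconstrained least squares, $\omega(t)\approx t\sqrt{p_0/n}$, and the formulas reduce to the familiar $r^2\approx\sigma^2p_0/(n-p_0)$ and $\rho^2\approx\sigma^2p_0/n$. For the Lasso with $c=\|\beta\|_1$ and $\max_j\Sigma_{jj}\le1$, comparing $r_c$ with $t=0$ in (3) gives

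$$
\sqrt{\sigma^2+r_c^2}-\sigma\le\|\beta\|_1\sqrt{2\log(2p)/n}.
$$

This recovers the order of the bound of Guan et al. It also shows that $r_c\le L\sigma$ holds when the right-hand side is small compared with $\sigma$.

*Remark 3.2.* The order of the additive term is optimal. Take $p=1$, $X\sim\mathcal N(0,1)$, $\beta=0$, $\mathcal C_c=[-1,1]$, and $\pi=1/2$. Let $e=n^{1/4}(2T-1)1\{|X|>z_n\}$, where $P(|X|>z_n)=n^{-1/2}$. Then $\sigma=1$, $\hat\sigma\to_p1$, and $r_c$ has order $n^{-1/2}$. The actual error $|\sum e_iX_i|/\sum X_i^2$ has order $z_n/\sqrt n\sim\gamma_n$.

### 3.3 Effect of Denoising

All denoisers share the same $\beta$ and the same $\omega_c$. Their effect is therefore determined by how (3) varies with $\sigma$.

**Proposition 3.3.** *If $0<\sigma\le\tilde\sigma$, then*

$$
\frac{\sigma}{\tilde\sigma}\,r_c(\tilde\sigma,n)\le r_c(\sigma,n)\le r_c(\tilde\sigma,n),
$$

*and the same inequalities hold for $\rho_c$. Moreover, writing $r=r_c(\sigma,n)$ and allowing real sample sizes in (3),*

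$$
r_c(\sigma,n)=r_c(\tilde\sigma,\tilde n),\qquad \tilde n=n\,\frac{\tilde\sigma^2+r^2}{\sigma^2+r^2}. \tag{4}
$$

**Corollary 3.4.** *Suppose that Assumption 3.1 holds and $0<\sigma_B\le\sigma_0<\infty$. For $\epsilon\in(0,1)$ and $L\ge1$ there are $\delta,C>0$, depending only on $(\epsilon,L,D)$, such that the following holds for $n\ge C$ with probability at least*

$$
1-\epsilon-P(|\hat\sigma_B/\sigma_B-1|>\delta)-P(|\hat\sigma_0/\sigma_0-1|>\delta).
$$

*For every $c$ with $r_c(\sigma_B,n)\le L\sigma_B$ at which neither fit interpolates, and for either prediction error $\mathcal E$,*

$$
(1-\epsilon)\frac{\sigma_B}{\sigma_0}\mathcal E(\hat\beta_c^0)-C\sigma_B\gamma_n
\le\mathcal E(\hat\beta_c^B)
\le(1+\epsilon)\mathcal E(\hat\beta_c^0)+C\sigma_0\gamma_n.
$$

The corollary compares realized errors in the same experiment. It holds even if the denoiser increases the conditional noise variance on part of the covariate space, because only the average variance matters.

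Equation (4) gives the size of the gain. When the estimation error is small compared with the noise, the DIPW-Lasso with $n$ units matches the IPW-Lasso with about $n\sigma_0^2/\sigma_B^2$ units. If the CATE accounts for a negligible share of $E(YW)^2$, this is about $n/(1-R^2)$, where $R^2$ comes from the denoising regression. Under Assumption 3.1, an $R^2$ of $0.4$ is thus worth about two-thirds more observations.

### 3.4 Cross-Fitted DIPW-Lasso

Algorithm 2 of Guan et al. splits the sample into $J$ equal folds. On fold $j$ it uses the pseudo-outcome

$$
\hat Y_i=(Y_i-\hat\alpha_1-\hat\alpha_2\hat B_j(X_i))W_i,
$$

where $\hat B_j$ is trained on the other folds. The coefficients $\hat\alpha_1,\hat\alpha_2$ may depend on the whole sample. Fix a limit $B=\alpha_1+\alpha_2B_0$ and put

$$
\kappa_n=|\hat\alpha_1-\alpha_1|\,\|W\|_{L_2}+|\hat\alpha_2-\alpha_2|\,\|B_0W\|_{L_2}+|\hat\alpha_2|\max_j\|(\hat B_j-B_0)W\|_{L_2},
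$$

where the norms refer to a fresh unit.

**Theorem 3.5.** *Let $\mathcal C_c$ be the $\ell_1$ balls, and suppose that Assumptions 3.1 and 3.2 hold with $e=e^B$. The conclusions of Theorem 3.2 hold for the cross-fitted solutions at all $c$ such that $r_c\le L\sigma_B$ and the residual norm is at least $\sigma_B\sqrt n/L$. The constants now also depend on $J$, and the probability bound is reduced by $P(\kappa_n\log(2p)>\delta\sigma_B)$.*

Thus it suffices that $\kappa_n=o_p(\sigma_B/\log(2p))$. The limit $B$ need not be the optimal denoiser.

### 3.5 Failure for Bounded Covariates

**Proposition 3.6.** *Let $m\to\infty$ with $m\le\sqrt n$. There are experiments with $\pi=1/2$, $p=2^{m+1}$, $\|X\|_\infty\le1$, $|Y|\le1$, and $\tau(x)=x'\beta$, where $\beta$ has two nonzero entries and $\|\beta\|_1=1$, such that $\sigma_{B^*}^2=\sigma_0^2/5$ and the following holds for the Lasso. With probability tending to one, for both prediction errors,*

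$$
\mathcal E(\hat\beta_1^0)^2\le\frac1n,\qquad \inf_{c\ge0}\mathcal E(\hat\beta_c^{B^*})^2\ge\frac{\sqrt m}{30n}.
$$

Taking $m=\lfloor\sqrt n\rfloor$ gives a polynomial gap with $\log p=o(n)$. Taking $m=\lceil\log_2n\rceil$ gives a diverging ratio with $p\le4n$. In the construction, baseline noise draws the relevant covariates into the fit early. Once that noise is removed, irrelevant covariates enter first.

## 4 Conclusion

For Gaussian covariates, the prediction error of convex-constrained least squares depends on the noise, to first order, only through its variance. This gives the exact error of the DIPW-Lasso and converts the denoising $R^2$ into an equivalent sample size. For general bounded covariates, a smaller error bound need not mean a smaller error.

We have not determined which non-Gaussian designs share this property; independent bounded coordinates are a natural next case. We have also not optimized the constants or shown that the logarithmic rate in Theorem 3.5 is necessary.

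## A Appendix

In Sections A.1, A.2, and A.4 we rescale so that $\sigma=1$. The constant $C$ may increase from line to line and depends only on the parameters allowed in the result being proved.

### A.1 Proof of Proposition 3.1

We first prove the decoupling lemma. For a subspace $V$, let $N_V$ and $N_\perp$ be the projections of $N$ on $V$ and $V^\perp$.

**Lemma 1.** *Let $N$ be standard Gaussian and independent of $U$. Let $q$ be any random variable on the same space with at most $M$ values. For each $\delta\in(0,1)$ there are a subspace $V$ with $\dim V\le2\delta^{-4}\log M$ and, after adding independent randomness, a random vector $\Delta\in V^\perp$ with the following properties. Put $\mathcal G=\sigma(q,U,N_V)$ and $\ell=-\log P(q=a\mid U,N_V)\big|_{a=q}$.*

*(a) $N_\perp-\Delta$ is standard Gaussian on $V^\perp$ and independent of $\mathcal G$.*

*(b) $E[|\Delta|^2\mid\mathcal G]\le2\ell$, $E[|\Delta|^4\mid\mathcal G]\le4\ell^2+8\ell$, and $P(\ell>x)\le Me^{-x}$.*

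*(c) $\|E[\Delta\Delta']\|\le9\delta^2$.*

*Proof.* We construct $\Delta$ satisfying (a) and (b) for an arbitrary $V$, and then choose $V$ to obtain (c).

*Step 1: construction.* Add an independent Brownian bridge to $tN$. This gives a Brownian motion on $[0,1]$ that ends at $N$. Let $\xi_t$ be its projection on $V^\perp$, and let $\mathcal F_t^V=\sigma(U,N_V,(\xi_s)_{s\le t})$. With $\varphi_a(U,N)=P(q=a\mid U,N)$, define

$$
H_a(t,x)=\int\varphi_a\big(U,N_V+x+\sqrt{1-t}\,y\big)\,d\Gamma_\perp(y),
$$

where $\Gamma_\perp$ is the standard Gaussian measure on $V^\perp$. Then $H_a(t,\xi_t)=P(q=a\mid\mathcal F_t^V)\le1$. Given $(U,N_V)$, each $H_a$ solves the backward heat equation on $t<1$ and is either identically zero or smooth and positive there. Almost surely $H_q$ is positive.

Put $u_t=\nabla\log H_q(t,\xi_t)$. Conditional on $\mathcal G$, the law of $\xi$ has density process $H_q(t,\xi_t)/H_q(0,0)$ with respect to Wiener measure. By Girsanov's theorem,

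$$
\tilde\xi_t=\xi_t-\int_0^tu_s\,ds
$$

is a Brownian motion on $[0,1)$ conditional on $\mathcal G$.

Let $Q_t=\int_0^t|u_s|^2ds$ and $I_t=\int_0^tu_s'\,d\tilde\xi_s$. Itô's formula gives $\log H_q(t,\xi_t)=-\ell+I_t+Q_t/2$. Therefore

$$
0\le Q_t/2\le\ell-I_t.
$$

Stop when $Q_t$ reaches a fixed level, and take conditional first and second moments. The stopped integral has mean zero and second moment equal to the mean of the stopped $Q$. Monotone convergence then yields

$$
E[Q_1\mid\mathcal G]\le2\ell,\qquad E[Q_1^2\mid\mathcal G]\le4\ell^2+8\ell.
$$

Set $\Delta=\int_0^1u_s\,ds$. Then $|\Delta|^2\le Q_1$ and $N_\perp-\Delta=\tilde\xi_1$. This proves (a) and the moment bounds in (b). The tail bound follows by summing the conditional probabilities that are smaller than $e^{-x}$.

*Step 2: choice of $V$.* Let $t_0=1-\delta^2$. Writing $\operatorname{Ent}$ for conditional Shannon entropy, define

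$$
\Phi(V)=\int_0^{t_0}\operatorname{Ent}(q\mid\mathcal F_t^V)\,dt\in[0,\log M].
$$

Take a unit vector $v\perp V$ and put $V_+=V+\mathbb Rv$. The bridge in direction $v$ is independent of all other variables. Hence the conditional law of $q$ given $\mathcal F_t^{V_+}$ equals its conditional law given $(\mathcal F_t^V,v'N)$.

The decrease in entropy from $V$ to $V_+$ is thus the mutual information between $q$ and $v'(\xi_1-\xi_t)$ given $\mathcal F_t^V$. Given $\mathcal F_t^V$, this increment is $\mathcal N(0,1-t)$. Given $q$ as well, its mean is $(1-t)v'u_t$, as one sees by differentiating the Gaussian kernel in $H_q$.

A distribution with mean $\mu$ has relative entropy at least $\mu^2/(2(1-t))$ with respect to $\mathcal N(0,1-t)$. The mutual information is therefore at least $(1-t)E(v'u_t)^2/2$. By the Cauchy–Schwarz inequality,

$$
\Phi(V)-\Phi(V_+)\ge\frac{\delta^2}{2}\,E\Big(v'\int_0^{t_0}u_t\,dt\Big)^2.
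$$

Start from $V=\{0\}$. Whenever some unit $v\perp V$ makes the last expectation exceed $\delta^2$, add $v$ to $V$ and recompute $u$. Each addition lowers $\Phi$ by more than $\delta^4/2$, so there are at most $2\delta^{-4}\log M$ additions.

For the final $V$ and any unit $v\perp V$, the variable $v'\int_0^{t_0}u_t\,dt$ has $L_2$ norm at most $\delta$. The remainder

$$
v'\int_{t_0}^1u_t\,dt=v'(\xi_1-\xi_{t_0})-v'(\tilde\xi_1-\tilde\xi_{t_0})
$$

is a difference of two $\mathcal N(0,\delta^2)$ variables, so its $L_2$ norm is at most $2\delta$. This proves (c). ∎

*Proof of Proposition 3.1.* If $|e|\le n$, obtain $q$ by rounding $e$ toward zero to a multiple of $1/n$. Otherwise set $q=0$. Then $|q|\le\min(|e|,n)$, and $q$ has at most $2n^2+1$ values. Since $P(|e|>n)\le n^{-2}$, part (a) holds with probability at least $1-1/n$.

Because $A$ has full column rank, $E[Ze]=0$. For every unit vector $v$, Hölder's inequality gives

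$$
|E[q\,v'Z]|\le n^{-1}+\|e\|_{L_2}\|v'Z\|_{L_4}P(|e|>n)^{1/4}\le Cn^{-1/2}. \tag{5}
$$

Apply Lemma 1 with parameter $\delta/5$, using an independent bridge for each observation. The vector $F=(U,N_V)$ has dimension $k\le C\log n$. In suitable orthonormal coordinates,

$$
\mathbf Z=(\mathbf F,\tilde{\mathbf N}+\boldsymbol\Delta),
$$

where $\tilde{\mathbf N}$ is standard Gaussian and independent of $(\mathbf q,\mathbf F)$.

For $R=\ell$ and for $R=|F|^2$, Lemma 1(b) and the chi-square tail bound give $E(R-C\log n)_+\le n^{-2}$ and $ER^2\le C\log^2n$. Hence

$$
E[q^2R]\le C\log n+n^2E(R-C\log n)_+\le C\log n+1.
$$

By Lemma 1(b), the vector $q(F,\Delta)$ has second moment at most $C\log n$. Its mean equals $E[qZ]$, which is bounded in (5). Consequently,

$$
E\big[|\mathbf F'\mathbf q|^2+|\boldsymbol\Delta'\mathbf q|^2\big]\le Cn\log n. \tag{6}
$$

The matrices $\mathbf F'\mathbf F/n-I$ and $\boldsymbol\Delta'\boldsymbol\Delta/n-E[\Delta\Delta']$ have expected squared Frobenius norm at most $C\log^2n/n$. Thus, uniformly over the models considered, $\mathbf F'\mathbf F/n=I+o_p(1)$, and $\|\boldsymbol\Delta\|\le4\delta\sqrt n/5$ with probability tending to one.

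We now construct the rotation. Choose an orthogonal $O_1$, depending only on $\mathbf q$, with $O_1\mathbf q=|\mathbf q|\iota$. Let $\mathbf F_2$ be the last $n-1$ rows of $O_1\mathbf F$. Draw an independent $n\times k$ standard Gaussian matrix $\Gamma$, with first row $\Gamma_1'$ and remaining rows $\Gamma_2$.

Take polar decompositions $\mathbf F_2=PS$ and $\Gamma_2=\tilde P\tilde S$, where $P$ and $\tilde P$ have orthonormal columns. Choose an orthogonal $O_2$ that fixes $\iota$ and maps $P$ to $\tilde P$ on the remaining coordinates. Set

$$
O=O_2O_1,\qquad G=(\Gamma,O\tilde{\mathbf N}).
$$

The pair $(O,\Gamma)$ is independent of $\tilde{\mathbf N}$, so $G$ is standard Gaussian. Moreover,

$$
\mathbf Z'\mathbf q-|\mathbf q|g=(\mathbf F'\mathbf q-|\mathbf q|\Gamma_1,\ \boldsymbol\Delta'\mathbf q).
$$

Part (b) follows from (6), the bound $E[|\mathbf q|^2|\Gamma_1|^2]\le nk$, and Markov's inequality.

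Finally, $\mathbf F_2'\mathbf F_2=\mathbf F'\mathbf F-\mathbf F'\mathbf q\mathbf q'\mathbf F/|\mathbf q|^2$. On the event $|\mathbf q|\ge\sqrt n/2$, (6) gives $S/\sqrt n=I+o_p(1)$. The same is true of $\tilde S/\sqrt n$, because $k\le C\log n$. The last $n-1$ rows of $O\mathbf Z-G$ have norm at most $\|S-\tilde S\|+\|\boldsymbol\Delta\|$, which proves (c). ∎

### A.2 Proof of Theorem 3.2

We use Gordon's (1985) inequality in the form given by Thrampoulidis, Oymak, and Hassibi (2015, Theorem 3). Let $G$, $\tilde g$, and $h$ have independent standard Gaussian entries. For compact sets $S,\mathcal Y$, a continuous function $\Psi$, and real $x$,

$$
P\Big(\min_{v\in S}\max_{y\in\mathcal Y}\{y'Gv+\Psi(v,y)\}<x\Big)
\le2P\Big(\min_{v\in S}\max_{y\in\mathcal Y}\{|v|h'y+|y|\tilde g'v+\Psi(v,y)\}\le x\Big). \tag{7}
$$

Let $G_2$ denote the last $n-1$ rows of $G$, and define

$$
\psi(t)=\sqrt{1+t^2},\qquad f_c=\psi-\omega_c,\qquad
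\Lambda_t(v)=\frac{1-g'v/\sqrt n+t|G_2v|/\sqrt n}{\psi(t)}.
$$

The function $\Lambda_t$ is convex in $v$. By *the grid* we mean the positive multiples of $1/n$ up to $3L$.

**Lemma 2.** *With probability at least $1-C/n$, the following hold for all $c$ and all grid points $t\ge t_c$, with $\varepsilon_t=C(\gamma_nt+1/n)$.*

*(a) If $\omega_c(t)\le7L$, then $\Lambda_t(v)\ge f_c(t)-\varepsilon_t$ for all $v\in K_c$ with $t-1/n\le|v|\le t$.*

*(b) For every unit vector $y=(a,u)\in\mathbb R\times\mathbb R^{n-1}$,*

$$
\max_{v\in K_c(t)}y'Gv/\sqrt n\ge\min\{\omega_c(t),7L\}-t|u|-\varepsilon_t.
$$

*(c) If $\omega_c(t)\le7L$, then $|g'v|/\sqrt n\le\omega_c(t)+\varepsilon_t$ for all $v\in K_c(t)$.*

*Proof.* Write $\omega(S)=n^{-1/2}E\max_{v\in S}g'v$. For a grid point $t$ and a multiple $w\in[0,8L]$ of $1/n$, define two sets. Let $S^+$ be the closure of the union of the nonempty sets $K_c(t)$ with $\omega_c(t)\le w$. Let $S^-$ be the intersection of those with $\omega_c(t)\ge w$. We ignore empty families.

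The sets $K_c(t)$ are compact and nested, so their support functions converge along monotone sequences. Hence $\omega(S^+)\le w\le\omega(S^-)$. There are at most $Cn^2$ pairs $(t,w)$.

Fix one pair and write $h=(h_1,h_2)\in\mathbb R\times\mathbb R^{n-1}$. By Gaussian concentration, outside an event of probability $Cn^{-4}$, we have

$$
|h_1|+\big||h_2|-\sqrt n\big|\le C\gamma_n\sqrt n,\qquad
\Big|\max_{v\in S}\frac{\pm\tilde g'v}{\sqrt n}-\omega(S)\Big|\le C\gamma_nt
$$

for $S=S^+$ and $S=S^-$.

Apply (7) with $S=S^+\cap\{|v|\ge t-1/n\}$, $\mathcal Y=\{(-1,u):|u|=t\}$, and $\Psi=0$. The min-max on the right is at least

$$
(t-1/n)\,t|h_2|-t|h_1|-\psi(t)\max_{v\in S^+}(-\tilde g'v)
\ge\sqrt n\,\{t^2-\psi(t)(w+\varepsilon_t)\}.
$$

The min-max on the left is $\min_{v\in S}\{-g'v+t|G_2v|\}$. Thus $\Lambda_t\ge\psi(t)-w-\varepsilon_t$ on $S$, except with probability $Cn^{-4}$.

Next apply (7) to $G'$, minimizing over unit vectors $y=(a,u)$ and maximizing over $v\in S^-$, with $\Psi=\sqrt n\,t|u|$. The min-max on the right is at least

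$$
\max_{v\in S^-}\tilde g'v-t|h_1|-t\big||h_2|-\sqrt n\big|\ge\sqrt n\,(w-\varepsilon_t).
$$

Take a union bound over $(t,w)$. Part (a) follows by rounding $\omega_c(t)$ up to $w$, and part (b) by rounding $\min\{\omega_c(t),7L\}$ down. Part (c) follows from the concentration bound for $S^+$, applied to $g$. ∎

*Proof of Theorem 3.2.* Take $O$ and $G$ from Proposition 3.1 with $\eta=\epsilon/2$ and a small $\delta$ to be chosen. Independently draw a Haar orthogonal matrix $O^\circ$ and a variable $\chi\ge0$ with $\chi^2\sim\chi_n^2$. Then $\mathbf Z^\circ=O^{\circ\prime}G$ and $\mathbf e^\circ=\chi O^{\circ\prime}\iota$ are independent and standard Gaussian. They define the ideal sample.

We work on the event where Proposition 3.1 and Lemma 2 hold, $|\hat\sigma-1|\le\delta$, and $|\chi/\sqrt n-1|\le\delta$. For $n\ge C$ this event has the required probability. On it, $s=|\mathbf q|/\sqrt n$ satisfies $|s-1|\le2\delta$.

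Fix $c$ with $r=r_c\le L$, and drop the subscript from $f$ and $\omega$. Constants in $O(\cdot)$ depend only on $L$. Put

$$
R(t)=\delta(t^2+r^2)+C\gamma_n^2.
$$

After enlarging the constant in $R$, every term of the form $C(\gamma_nt+1/n)$ below is at most $R(t)$.

The vector $\hat v=A'(\hat\beta_c-\beta)$ minimizes $x(v)=|\mathbf e-\mathbf Zv|/\sqrt n$ over $K_c$. Let $y_1(v)$ be the first coordinate of $O\mathbf Zv/\sqrt n$, and let $y_2(v)$ be the norm of the other coordinates. Put $z(v)=(s-y_1(v),y_2(v))$. Proposition 3.1 gives

$$
\big|x(v)-|z(v)|\big|\le\frac1n,\quad
\Big|y_1-\frac{g'v}{\sqrt n}\Big|\le C\gamma_n|v|,\quad
\Big|y_2-\frac{|G_2v|}{\sqrt n}\Big|\le\delta|v|. \tag{8}
$$

Let $\nu_t=(1,t)/\psi(t)$, a unit vector. Since $|(s-1)(1-1/\psi(t))|\le\delta t^2$, we obtain, for $t,|v|\le3L$,

$$
x(v)+1/n\ge z(v)'\nu_t=\Lambda_t(v)+s-1+O\big(R(t)+R(|v|)\big). \tag{9}
$$

*Step 1: a point with small residual.* Let $t_*$ be the least grid point that is at least $r$, and let $v_*$ minimize $x$ over $K_c(t_*)$. Non-interpolation gives $x(v_*)>0$. The dual formula for the distance to a convex set, Proposition 3.1, and Lemma 2(b) yield

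$$
\begin{aligned}
x(v_*)&=\max_{|y|=1}\Big\{\frac{y'O\mathbf e}{\sqrt n}-\max_{v\in K_c(t_*)}\frac{y'O\mathbf Zv}{\sqrt n}\Big\}\\
&\le\max_{a^2+|u|^2=1}\{sa+(1+\delta)t_*|u|\}-\min\{\omega(t_*),7L\}+R(t_*).
\end{aligned}
$$

The last maximum equals $\sqrt{s^2+(1+\delta)^2t_*^2}=\psi(t_*)+s-1+O(\delta t_*^2)$. For small $\delta$ and large $n$, positivity of $x(v_*)$ forces $\omega(t_*)\le3L$. Since $\omega(t_*)\ge\omega(r)$, we conclude that

$$
x(v_*)\le f(r)+s-1+O(R(r)). \tag{10}
$$

Also, $f(t)\ge f(r)$ implies

$$
\omega(t)\le\omega(r)+\psi(t)-1. \tag{11}
$$

In particular, $\omega(t)\le6L$ on the grid, so parts (a) and (c) of Lemma 2 are available.

By convexity, $x(v)\le x(v_*)$ on the segment from $v_*$ to $\hat v$. The remaining steps use only the weaker property

$$
x(v)\le x(v_*)+O(R(|v|))\quad\text{for all $v$ on this segment with }|v|\le2L. \tag{12}
$$

*Step 2: proof of (i).* Let $v\in K_c$ with $|v|\le2L$, and let $t$ be the least grid point that is at least $|v|$. Suppose that

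$$
\Lambda_t(v)\le f(r)+O(R(t)). \tag{13}
$$

Lemma 2(a) then gives $f(t)-f(r)\le O(R(t))$. On $[t_c,3L]$, the function $f$ is strongly convex with modulus $\psi(3L)^{-3}$. Therefore $(t-r)^2\le O(R(t))$. For small $\delta$, the inequality $t^2\le2r^2+2(t-r)^2$ gives

$$
\big||v|-r\big|=O(\kappa),\qquad \kappa=\sqrt\delta\,r+C\gamma_n. \tag{14}
$$

By (9), (10), and (12), every point of the segment with norm at most $2L$ satisfies (13). By (14), its norm is then strictly less than $2L$. The segment starts inside the ball of radius $2L$ and cannot reach its boundary. Hence (14) holds for $\hat v$, which proves (i) for small $\delta$.

*Step 3: proof of (ii).* Let $t$ be the least grid point that is at least $|\hat v|$. Write $z=z(\hat v)$ and $\mu=f(r)+s-1$. By (14), $R(t)=O(\kappa^2)$, and we may assume $\kappa\le1$. Lemma 2(a), together with (8)–(10) and (12), gives

$$
\mu-O(\kappa^2)\le z'\nu_t\le|z|\le\mu+O(\kappa^2).
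$$

Since $|z|=O(1)$, the component of $z$ orthogonal to $\nu_t$ has squared norm at most $2|z|(|z|-z'\nu_t)=O(\kappa^2)$. Using $|\nu_t-\nu_r|=O(\kappa)$, we obtain $z=\mu\nu_r+O(\kappa)$. With $\bar\theta=\omega(r)/\psi(r)$, this reads

$$
y_1(\hat v)=\bar\theta+O(\kappa),\qquad y_2(\hat v)=(1-\bar\theta)r+O(\kappa).
$$

The in-sample error is $(y_1^2+y_2^2)^{1/2}$. If $\bar\theta\le1$, it equals $\rho_c+O(\kappa)$. If $\bar\theta>1$, then $\rho_c=1$, and $\mu\ge-O(\kappa^2)$ implies $\bar\theta\le1+O(\delta+\kappa^2)$. In that case the error equals $\rho_c+O(\delta\rho_c+\kappa)$. The Cauchy–Schwarz inequality gives $r\le\psi(r)\rho_c$, so (ii) follows for small $\delta$.

*Step 4: proof of (iii).* The ideal sample satisfies the coupling relations exactly, with the same $G$ and with $s=\chi/\sqrt n$. Steps 1 and 2 therefore apply to $\hat v^\circ=A'(\hat\beta_c^\circ-\beta)$.

By (9), (10), (12), and (14), both $\hat v$ and $\hat v^\circ$ satisfy (13) for *every* $t\le3L$. Since $\Lambda_t$ is convex, so does their midpoint. All three points thus satisfy (14). The parallelogram identity gives

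$$
|\hat v-\hat v^\circ|^2=2|\hat v|^2+2|\hat v^\circ|^2-4\Big|\frac{\hat v+\hat v^\circ}{2}\Big|^2=O(\kappa r+\kappa^2).
$$

Since $C\gamma_nr\le\sqrt\delta\,r^2+C^2\gamma_n^2/\sqrt\delta$, we obtain $|\hat v-\hat v^\circ|\le O(\delta^{1/4}r)+C\gamma_n$. Choosing $\delta$ small in terms of $\epsilon$ and $L$ completes the proof. ∎

### A.3 Proofs of Proposition 3.3 and Corollary 3.4

Extend $\omega_c$ by $-\infty$ to the left of $t_c$. A point $r$ solves (3) if and only if

$$
\frac{\sqrt n\,r}{\sqrt{\sigma^2+r^2}}\ \text{ is a supergradient of }\sqrt n\,\omega_c\text{ at }r. \tag{15}
$$

The function $\sqrt n\,\omega_c$ depends on neither $n$ nor $\sigma$, which proves (4).

Let $r$ and $\tilde r$ correspond to $\sigma<\tilde\sigma$. Supergradients of a concave function are nonincreasing, and the ratio in (15) is strictly increasing in $r/\sigma$. Hence

$$
(\tilde r-r)(\tilde r/\tilde\sigma-r/\sigma)\le0.
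$$

If $\tilde r<r$, both factors would be negative. Thus $r\le\tilde r\le(\tilde\sigma/\sigma)r$.

For $\rho_c$, let $\mathcal D\subset\mathbb R^2$ be the union over $t\ge t_c$ of the closed discs with center $(0,t)$ and radius $\omega_c(t)$. This set is closed, and it is convex because $\omega_c$ is concave. The distance from $(\sigma,0)$ to disc $t$ is $(\sqrt{\sigma^2+t^2}-\omega_c(t))_+$. The projection of $(\sigma,0)$ on $\mathcal D$ is therefore $y=(\theta_c\sigma,(1-\theta_c)r_c)$, whose norm is $\rho_c$.

Let $\tilde y$ be the projection of $(\tilde\sigma,0)$. The point $y$ minimizes $|z|^2/(2\sigma)-z_1$ over $z\in\mathcal D$, and similarly for $\tilde y$. Adding the two optimality inequalities gives $|y|\le|\tilde y|$.

Put $k=\tilde\sigma/\sigma$. The point $y+k((\sigma,0)-y)$ also projects to $y$. Projection is nonexpansive, so $|\tilde y-y|\le(k-1)|y|$, and hence $|\tilde y|\le k|y|$. This proves Proposition 3.3.

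In particular, $r_c(\sigma_B,n)\le L\sigma_B$ implies $r_c(\sigma_0,n)\le L\sigma_0$. Corollary 3.4 follows by applying Theorem 3.2 with $\epsilon/3$ to each pseudo-outcome and using Proposition 3.3. ∎

### A.4 Proof of Theorem 3.5

**Lemma 3.** *For $\ell_1$ balls and $r=r_c\le L$, we have $\omega_c(r)=O\big((r^2+1/n)\log(2p)\big)$.*

*Proof.* Put $a=\psi(r)/\sqrt n$ and $w=\sqrt n\,\omega_c$, and let $\Pi$ be the projection of $ag$ on $K_c$. By (15), $r$ maximizes $aw(t)-t^2/2$. Corollary 1.2 of Chatterjee (2014), after rescaling, states that $E|\Pi|^2$ is at most a universal constant times the sum of $a^2$ and the square of this maximizer. Thus $E|\Pi|^2=O(r^2+a^2)$.

Since $\Pi$ maximizes $ag'v-|v|^2/2$ over $K_c$,

$$
w(r)\le r^2/(2a)+E[g'\Pi].
$$

Let $k$ be the dimension of the face of the polytope $K_c$ that contains $\Pi$ in its relative interior. The divergence of the projection equals this dimension almost everywhere (Tibshirani and Taylor 2012). Stein's identity gives $E[g'\Pi]=aEk$.

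By Carathéodory's theorem, $\Pi$ lies in the span of at most $k+1$ vertices. Let $P$ be the orthogonal projection on this span. There are at most $(2p)^j$ spans of $j$ vertices, and $Ee^{\chi_j^2/4}=2^{j/2}$. Summing these exponential moments over all spans gives $E|Pg|^2=O((Ek+1)\log(2p))$. Therefore

$$
(aEk)^2\le E|\Pi|^2\,E|Pg|^2=O\big((r^2+a^2)(Ek+1)\log(2p)\big).
$$

Treating $Ek\le1$ and $Ek>1$ separately gives $aEk=O((r^2/a+a)\log(2p))$. The lemma follows. ∎

*Proof of Theorem 3.5.* Write $\hat{\mathbf Y}=\mathbf Y^B-\mathbf d$. The vector $\mathbf d$ is a sum of at most $J+2$ nonzero terms. Each is a coefficient of absolute value at most $\kappa_n$ times a vector $\mathbf a$ supported on one fold or on the whole sample. Conditional on the observations outside its support, $\mathbf a$ has independent entries of the form $\varphi(X_i)W_i$, normalized to have second moment one. These entries satisfy $E[a_iZ_i]=0$.

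Apply Proposition 3.1(a) and (b), with $\delta=1/2$, to each $\mathbf a$ on its support. In the resulting notation,

$$
\mathbf a'\mathbf Zv=(\mathbf a-\mathbf q)'\mathbf Zv+(\mathbf Z'\mathbf q-|\mathbf q|g)'v+|\mathbf q|\,g'v.
$$

Use Markov's inequality for $|\mathbf a|$ and Lemma 2(c) for $g$. With probability at least $1-\epsilon/2$, we obtain $|\mathbf d|\le C_1\kappa_n\sqrt n$ and

$$
\frac{|\mathbf d'\mathbf Zv|}{n}\le C_1\kappa_n\Big\{\omega_c(t)+\gamma_nt+\frac{1+|\mathbf Zv|/\sqrt n}{n}\Big\} \tag{16}
$$

for all $c$, all grid points $t\ge t_c$ with $\omega_c(t)\le7L$, and all $v\in K_c(t)$. Here $C_1$ depends only on $(\epsilon,L,D,J)$.

Intersect this event with the event in Section A.2 for $e=e^B$ and $\epsilon/2$. Suppose also that $\kappa_n\log(2p)\le\delta_1$, where $\delta_1\le\delta$ is sufficiently small in terms of $\delta$, $L$, and $C_1$.

Let $\hat x(v)=|\mathbf e-\mathbf d-\mathbf Zv|/\sqrt n$. Then $|\hat x-x|\le1/(2L)$. The residual condition gives $x\ge1/(2L)$ throughout $K_c$, so Step 1 of Section A.2 applies.

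Take $v$ on the segment from $v_*$ to the cross-fitted solution, with $|v|\le2L$. Convexity gives $\hat x(v)\le\hat x(v_*)=O(1)$, and hence $|\mathbf Zv|/\sqrt n=O(1)$. By Lemma 3 and (11),

$$
\omega_c(t)=O\big((r^2+t^2+1/n)\log(2p)\big).
$$

Thus (16) gives $|\mathbf d'\mathbf Zv|/n\le R(|v|)$, and the same bound holds at $v_*$.

The function $\hat x(v)^2-x(v)^2-2\mathbf d'\mathbf Zv/n$ is constant in $v$. Therefore $x(v)^2\le x(v_*)^2+O(R(|v|))$. Since $x\ge1/(2L)$, property (12) follows. Steps 2–4 now apply unchanged. We take $\delta_1$ as the constant $\delta$ in the statement. ∎

### A.5 Proof of Proposition 3.6

*Construction.* A unit belongs to cell $0$ with probability $1/3$. Otherwise it belongs to one of $2m$ equally likely cells, divided into groups 1 and 2 of $m$ cells each. Put

$$
b=n^{-1/2},\qquad \nu=\sqrt{n/(3m)},\qquad \Lambda=bm\nu=\sqrt{m/3},\qquad a=\sqrt{\Lambda/(4n)}.
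$$

For each $s\in\{-1,1\}^m$, define two covariates. The covariate $X^{1,s}$ equals $a$ in cell $0$, $bs_j$ in cell $j$ of group 1, and zero in group 2. The covariate $X^{2,s}$ equals $bs_j$ in cell $j$ of group 2 and zero elsewhere.

Let $\tau=a\,1\{\text{cell }0\}=(X^{1,s}+X^{1,-s})/2$ and $Y(t)=((2t-1)\tau+h)/2$. Here $h=0$ in cell $0$, $h=2$ in group 1, and $h$ is an independent random sign in group 2.

The IPW noise is $(2T-1)h$, with variance $5/3$. The optimal denoiser is $B^*=1\{\text{group 1}\}$. It removes all noise in group 1 and leaves variance $1/3$.

*Reduction to two budgets.* Describe a fitted function by its cell values $(\vartheta_0,\vartheta_1,\vartheta_2)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. The symmetric convex hull of each family of covariates is a box. A function is therefore feasible at budget $c$ exactly when

$$
|\vartheta_0|\le ac_1,\qquad \|\vartheta_1\|_\infty\le bc_1,\qquad \|\vartheta_2\|_\infty\le bc_2
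$$

for some $c_1,c_2\ge0$ with $c_1+c_2\le c$. Given $(c_1,c_2)$, least squares clips the cell means to these intervals.

Let $n_j$ be the number of units in cell $j$ and $S_j$ the sum of their noise terms. As $c_1$ and $c_2$ increase, half the residual sum of squares decreases at the respective rates

$$
\begin{aligned}
M_1(c_1)&=n_0a^2(1-c_1)_++b\sum_{j\in\text{group 1}}(|S_j|-n_jbc_1)_+,\\
M_2(c_2)&=b\sum_{j\in\text{group 2}}(|S_j|-n_jbc_2)_+.
\end{aligned}
$$

Both rates are continuous and nonincreasing.

Chernoff's inequality gives $n_0=(1+o_p(1))n/3$ and $n_j=(1+o_p(1))\nu^2$ uniformly over the other cells. Given the cells, the $S_j$ are independent scaled sums of random signs. Let $\mathcal Z$ be standard Gaussian. The central limit theorem and Chebyshev's inequality give, for fixed $x\ge0$,

$$
\frac1m\sum_{j\in\text{group 2}}(|S_j|/\nu-x)_+\to_pE(|\mathcal Z|-x)_+. \tag{17}
$$

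The same holds for $S_j/2$ in group 1 under IPW. Likewise, at least $30\%$ of the cells in group 2 have $|S_j|\ge\nu$ with probability tending to one. All statements below hold with probability tending to one.

*IPW-Lasso.* Since $n_jb=o_p(\nu)$ uniformly, (17) gives

$$
M_1(1)/\Lambda\to_p2E|\mathcal Z|,\qquad M_2(0)/\Lambda\to_pE|\mathcal Z|.
$$

At $c=1$ the whole budget is therefore assigned to $c_1$. The fit has $\vartheta_0=a$, $\|\vartheta_1\|_\infty\le b$, and $\vartheta_2=0$. It differs from $\tau$ by at most $b$ everywhere, so both squared errors are at most $1/n$.

*DIPW-Lasso.* Now $S_j=0$ in group 1, so $M_1\le na^2=\Lambda/4$. For $\bar c=1/(2b\nu)$, (17) gives

$$
M_2(\bar c)/\Lambda\to_pE(|\mathcal Z|-1/2)_+>0.39.
$$

If $c_1>0$ and $c_2<\bar c$, moving budget from $c_1$ to $c_2$ strictly improves the fit. Every solution, at every $c$, consequently has $c_1=0$ or $c_2\ge\bar c$.

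If $c_1=0$, then $\vartheta_0=0$, and both squared errors are at least $a^2/4\ge\sqrt m/(30n)$.

If $c_2\ge\bar c$, then at least $30\%$ of the cells in group 2 have fitted values of magnitude at least $1/(2\nu)$. The CATE is zero in those cells. Both squared errors are at least $(1-o_p(1))/(40\nu^2)$, which is of order $m/n$ and eventually exceeds $\sqrt m/(30n)$. ∎
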